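# A Short Proof of the Streaming Advantage in Distinct Counting

Claude

*Autonomous unpublished manuscript*

**Min-count, and HyperLogLog at Large Cardinalities**

## ABSTRACT

The number of distinct elements in a stream can be estimated from the final state of a sketch or from its history. Ting showed that using the history reduces the variance by a factor of about 2 for Min-count and about 1.56 for HyperLogLog. The second claim rests on the analysis of HyperLogLog by Mellin transforms and analytic depoissonization.

This paper gives a short, self-contained proof of both claims under ideal hashing. For HyperLogLog, it treats the unmodified sketch with any fixed number $m\ge3$ of bins as the cardinality tends to infinity. The ratio of batch to streaming relative variance is then greater than 1.55 and at most $1.56+O(1/m)$. Both variances are read off from the slope of a single function, the reciprocal hazard rate of the time until the sketch next changes.

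**Keywords:** distinct elements, cardinality estimation, martingale, hazard rate

## 1. INTRODUCTION

Databases and network monitors often count distinct elements with a small randomized summary, or *sketch*. A batch estimator sees only the final sketch. The martingale estimator, found independently by Ting [11] and E. Cohen [2], instead updates a running count whenever the sketch changes. The main result of [11] is that this estimator is unbiased and beats the batch estimators on the same sketch. For large sketches, it gains a factor of about 2 over the optimal estimator for Min-count [8], and about 1.56 over HyperLogLog [6].

Unbiasedness, the general variance formula, and the Min-count comparison take a few lines each. The difficulty lies in HyperLogLog. There, Ting obtains the streaming variance by a plug-in argument from the batch mean, and takes the batch mean and variance from Flajolet et al. [6]. Their proof uses Poissonization, Mellin transforms, analytic depoissonization, and Laplace's method.

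The simplest later derivations known to us change the model. Pettie, Wang and Yin [10] find the streaming constant for a smoothed sketch, and Pettie and Wang [9] find the batch constant for a smoothed and Poissonized sketch. Both let the number of bins tend to infinity. Gerin [7] proves elementary tail bounds without smoothing, but his treatment of rounding loses a factor of 2, so it does not give the constants.

This paper proves the comparison for the sketch itself. For a fixed number $m\ge3$ of bins and large cardinalities, the streaming and batch relative variances are

$$\frac{(1+\delta)\ln 2}{m-\gamma_1}+o(1)\qquad\text{and}\qquad\frac{\gamma_2}{m-2\gamma_2}+o(1).$$

Here $|\delta|\le10^{-5}$, and $\gamma_1,\gamma_2$ are average slopes of a nearly linear function. The proof uses one application of dominated convergence, one moment identity, and one Fourier series. It assumes no earlier result about sketches.

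Section 2 recalls the martingale estimator. Section 3 describes the sketches and reduces HyperLogLog to a sum of rounded exponentials. Section 4 contains the new argument, and section 5 deduces the main theorem. Section 6 compares the proof with earlier ones. The arguments in section 2 and those for Min-count are known, and are included so that the proof is complete.

## 2. PROBABILISTIC COUNTING

As in [11], distinct elements hash to independent uniform values, duplicates leave the sketch unchanged, and stored values have unlimited range and precision. Table 1 lists the notation. We write $x=y\pm\epsilon$ for $|x-y|\le\epsilon$.

| Symbol | Description |
|---|---|
| $n$ | Number of distinct elements |
| $m$ | Number of bins or stored values |
| $S_t$ | Sketch after $t$ distinct elements |
| $Q_t$ | Remaining area, $P(S_{t+1}\ne S_t\mid S_t)$ |
| $\mathrm{RV}(W)$ | Relative variance, $\mathrm{Var}(W)/(\mathbb EW)^2$ |

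Table 1: Notation

### 2.1 The martingale estimator

The streaming estimate is

$$\hat N_n=\sum_{t=0}^{n-1}\frac{1(S_{t+1}\neq S_t)}{Q_t}.$$

THEOREM 1 ([11]; see also [10]). *If $Q_t>0$ almost surely for all $t<n$, then $\mathbb E\hat N_n=n$ and*

$$\mathrm{Var}(\hat N_n)=\sum_{t=0}^{n-1}\left(\mathbb EQ_t^{-1}-1\right).\tag{1}$$

PROOF. Given the first $t$ hashed values, summand $t$ has mean 1 and variance $Q_t^{-1}-1$. If the right side of (1) is finite, the summands are therefore uncorrelated and their variances add. Otherwise some summand has infinite second moment, and so does $\hat N_n$, since all summands are nonnegative. □

### 2.2 Self-similar sketches and jump times

Two other general results of [11] are equally short, and are not needed below.

Suppose that $Q_t=q_0(\Delta_t)q_1(Y_t)>0$ for independent components $\Delta_t,Y_t$ of the sketch, and that the law of $q_1(Y_t)$ does not depend on $t$. Suppose also that, given a change at step $t+1$, the ratio $q_0(\Delta_t)/q_0(\Delta_{t+1})$ is independent of $\Delta_t$ and has mean $1+r$. Given $\Delta_t$, a change has probability $q_0(\Delta_t)\mathbb Eq_1(Y_0)$ and raises $1/q_0(\Delta_t)$ by $r/q_0(\Delta_t)$ on average. The drift is thus the constant $c=r\,\mathbb Eq_1(Y_0)$, and (1) gives Ting's formula

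$$\mathrm{Var}(\hat N_n)=n\left(\mathbb E\frac1{q_0(\Delta_0)}+c\,\frac{n-1}2\right)\mathbb E\frac1{q_1(Y_0)}-n.$$

Next, condition on the sequence of states that a sketch visits. The time spent in a state of area $q>0$ is geometric with mean $1/q$. The estimate at the $k$th change is therefore the conditional mean of the time of that change. It has the least mean squared error for that time among all functions of the visited states.

## 3. THE TWO SKETCHES

### 3.1 Min-count

Min-count stores the $m$ smallest hashed values in $(0,1)$. For $t<m$ we have $Q_t=1$. For $t\ge m$ the area is the largest stored value, so $Q_t\sim Beta(m,t-m+1)$. When $m\ge3$, this gives

$$\mathbb EQ_t^{-1}=\frac t{m-1},\qquad \mathbb EQ_t^{-2}=\frac{t(t-1)}{(m-1)(m-2)}.\tag{2}$$

### 3.2 HyperLogLog

Each element hashes to one of $m$ bins and to a uniform value in $(0,1)$. Let $M_j$ be the least value in bin $j$ after $t$ elements, with $M_j=1$ for an empty bin. Let $\lfloor x\rfloor_2$ be the largest integer power of 2 not exceeding $x$. The sketch stores the exponent of each $\lfloor M_j\rfloor_2$. Its area and its batch estimator are

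$$Q_t=\frac1m\sum_{j=1}^m\lfloor M_j\rfloor_2,\qquad \hat N_n^{hll}=\frac{\alpha_m m}{Q_n}.$$

The constant $\alpha_m>0$ corrects the bias and has no effect on relative variance.

By (1), both estimators are governed by the first two moments of $1/Q_t$. To compute them, let $R_\lambda(x)=\lambda\lfloor x/\lambda\rfloor_2$. This rounds $x$ down to the grid $\Lambda=\{\lambda2^j:j\in\mathbb Z\}$, so $x/2<R_\lambda(x)\le x$. For independent standard exponentials $X_1,\dots,X_m$, put

$$A_\lambda=R_\lambda(X_1)+\dots+R_\lambda(X_m).$$

This sum is within a factor of 2 of a $Gamma(m)$ variable. For fixed $0<k<m$, the moment $\mathbb EA_\lambda^{-k}$ is thus bounded away from 0 and $\infty$, uniformly in $\lambda$.

THEOREM 2. *Fix $0<k<m$. For HyperLogLog, $\mathbb EQ_t^{-k}$ is finite for every $t$, and*

$$\mathbb E(tQ_t)^{-k}=\mathbb EA_{t/m}^{-k}+o(1)\qquad\text{as }t\to\infty.$$

PROOF. Put $\lambda=t/m$, so that $tQ_t=\sum_jR_\lambda(\lambda M_j)$ for $t\geq1$. If some bin is empty then $Q_t\ge1/m$, so this event contributes at most $\lambda^{-k}$.

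Write $|x|=\sum_j x_j$. On the event that no bin is empty, the vector $(\lambda M_j)_j$ has density

$$p_t(x)=\frac{t(t-1)\cdots(t-m+1)}{t^m}\left(1-\frac{|x|}t\right)^{t-m}$$

on $(0,\lambda)^m$, and 0 elsewhere. To see this, choose the $m$ elements that attain the minima, and require every other element to exceed the minimum of its bin. Hence

$$\left|\mathbb E(tQ_t)^{-k}-\mathbb EA_\lambda^{-k}\right|\le\lambda^{-k}+\int_{(0,\infty)^m}\left(\frac2{|x|}\right)^k\left|p_t(x)-e^{-|x|}\right|dx.$$

The integral is finite because $k<m$. We have $p_t(x)\to e^{-|x|}$, and $p_t(x)\le e^{-|x|/2}$ for $t\ge2m$. Dominated convergence completes the proof. □

## 4. HOLDING TIMES

A sketch with area $A/t$ next changes after about $tU$ elements, where $U$ is exponential with rate $A$ given $A$. This suggests studying $1/A$ through the holding time $U$. The advantage is that independent bins contribute additively to the hazard rate of $U$.

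THEOREM 3. *Let $A$ be a sum of $m$ independent copies of a variable $Z>0$, with $\mathbb EZ^2$ and $\mathbb EA^{-2}$ finite. Put $\varphi(u)=\mathbb Ee^{-uZ}$ and $g=-\varphi/\varphi'$. If $0\le a\le g'\le b<m/2$ on $[0,\infty)$, then there are $\gamma_1,\gamma_2\in[a,b]$ such that*

$$\mathbb EA^{-1}=\frac1{(m-\gamma_1)\,\mathbb EZ},\qquad \mathrm{RV}(A^{-1})=\frac{\gamma_2}{m-2\gamma_2}.\tag{3}$$

PROOF. Let $U=X/A$, where $X$ is an independent standard exponential. Then $\mathbb EU^k=k!\,\mathbb EA^{-k}$ and $P(U>u)=\varphi(u)^m$. The density of $U$ is $m\varphi^m/g$, so for integers $k\ge1$,

$$\mathbb EU^k=k\int_0^\infty u^{k-1}\varphi(u)^m\,du=\frac km\,\mathbb E\left[U^{k-1}g(U)\right].\tag{4}$$

Let $U'$ be an independent copy of $U$, and define

$$\gamma_1=\frac{\mathbb E[g(U)-g(0)]}{\mathbb EU},\qquad \gamma_2=\frac{\mathrm{Cov}(U,g(U))}{\mathrm{Var}(U)}=\frac{\mathbb E[(U-U')(g(U)-g(U'))]}{\mathbb E(U-U')^2}.\tag{5}$$

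Each is a weighted average of slopes of chords of $g$, and so lies in $[a,b]$.

The case $k=1$ of (4) reads $m\,\mathbb EU=g(0)+\gamma_1\mathbb EU$. Since $g(0)=1/\mathbb EZ$, this is the first formula. The cases $k=1,2$ together give

$$\mathrm{Var}(A^{-1})=\tfrac12\mathbb EU^2-(\mathbb EU)^2=\frac{\mathrm{Cov}(U,g(U))}m=\frac{\gamma_2}m\mathrm{Var}(U).$$

Substituting $\mathrm{Var}(U)=2\,\mathrm{Var}(A^{-1})+(\mathbb EA^{-1})^2$ gives the second formula. □

### 4.1 The effect of rounding

For an exponential $Z$ without rounding, $g(u)=1+u$, and (3) gives the familiar values $1/(m-1)$ and $1/(m-2)$. Rounding changes the slope only slightly.

THEOREM 4. *Let $Z=R_\lambda(X_1)$, where $\lambda>0$. Then $1/\mathbb EZ=(1\pm10^{-5})\,2\ln2$, and for all $u\ge0$,*

$$g'(u)=(2u+3)\ln\frac{2+u}{1+u}-1\pm0.0015.\tag{6}$$

*In particular,*

$$\max\{0.998,\ 1.077-0.114u\}\le g'(u)\le1.081.\tag{7}$$

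PROOF. We first show that for $s>0$ and $k=0,1,2$,

$$\sum_{z\in\Lambda}z^{k+1}e^{-sz}=(1\pm\epsilon_k)\frac{k!}{s^{k+1}\ln2},\tag{8}$$

where $\epsilon_0=9.9\cdot10^{-6}$, $\epsilon_1=10^{-4}$ and $\epsilon_2=5\cdot10^{-4}$.

After multiplication by $s^{k+1}$, the sum is a smooth function of $\log_2(s\lambda)$ with period 1. With $\tau=2\pi/\ln2$, its $l$th Fourier coefficient is

$$\int_{-\infty}^\infty2^{(k+1)y}e^{-2^y}e^{-2\pi ily}\,dy=\frac{\Gamma(k+1-il\tau)}{\ln2}.$$

The relative error in (8) is therefore at most $2\sum_{l\ge1}|\Gamma(k+1+il\tau)|/k!$. The terms are given by $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ and $\Gamma(z+1)=z\Gamma(z)$. For $k=0,1,2$, the first term is below $4.943\cdot10^{-6}$, $4.6\cdot10^{-5}$ and $2.1\cdot10^{-4}$ respectively. The ratio of successive terms is at most $2^{5/2}e^{-\pi\tau/2}<10^{-5}$. This proves (8).

For $z\in\Lambda$ we have $P(Z=z)=e^{-z}-e^{-2z}$. Since $2\Lambda=\Lambda$, it follows that $\mathbb EZ=\frac12\sum_z ze^{-z}$, and (8) gives the first claim. Also,

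$$(-1)^k\varphi^{(k)}(u)=\sum_{z\in\Lambda}z^k\left(e^{-(1+u)z}-e^{-(2+u)z}\right)=\int_{1+u}^{2+u}\sum_{z\in\Lambda}z^{k+1}e^{-sz}\,ds.$$

Integrating (8) therefore gives

$$\varphi^{(k)}=(1\pm\epsilon_k)f^{(k)},\qquad\text{where } f(u)=\log_2\frac{2+u}{1+u}.\tag{9}$$

Hence $1+g'=\varphi\varphi''/(\varphi')^2=(1\pm7.2\cdot10^{-4})\,h$, where

$$h(u)=\frac{f(u)f''(u)}{f'(u)^2}=(2u+3)\ln\frac{2+u}{1+u}=2\sum_{j\ge0}\frac{(2u+3)^{-2j}}{2j+1}.$$

The series shows that $h$ is convex and decreases from $3\ln2=2.0794\ldots$ to 2. This gives (6). Since $h'(0)=2\ln2-\frac32>-0.114$, it also gives (7). □

## 5. STREAMING VERSUS BATCH ESTIMATION

We can now prove the main theorem. Both sketches have positive area, so their streaming estimators are unbiased by theorem 1.

THEOREM 5.

*(a) For Min-count with $n\ge m\ge3$,*

$$\mathrm{Var}(\hat N_n)=\frac{(n-m)(n-m+1)}{2(m-1)}.$$

*Among functions of the final sketch that are unbiased for all $n\ge m$, the least variance is $n(n-m+1)/(m-2)$. This is more than twice the streaming variance.*

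*(b) For HyperLogLog with fixed $m\ge3$, as $n\to\infty$,*

$$\mathrm{RV}(\hat N_n)=\frac{(1+\delta)\ln2}{m-\gamma_1}+o(1),\qquad \mathrm{RV}(\hat N_n^{hll})=\frac{\gamma_2}{m-2\gamma_2}+o(1).\tag{10}$$

*The numbers $\delta,\gamma_1,\gamma_2$ may depend on $n$ and $m$, and satisfy*

$$|\delta|\le10^{-5},\qquad \max\{0.998,\ 1.077-0.8/m\}\le\gamma_1,\gamma_2\le1.081.\tag{11}$$

*For all sufficiently large $n$, depending on $m$,*

$$1.55<\frac{\mathrm{RV}(\hat N_n^{hll})}{\mathrm{RV}(\hat N_n)}<1.56\cdot\frac{m-0.998}{m-2.162}.\tag{12}$$

PROOF. (a) The streaming variance follows from (1) and (2). By (2), the estimator $(m-1)/Q_n$ is unbiased with variance $n(n-m+1)/(m-2)$.

Its optimality is the Lehmann–Scheffé argument, as in [1]. Given $Q_n$, the other stored values form a uniform sample from $(0,Q_n)$, whatever $n$ is. Averaging an unbiased estimator over them gives an unbiased estimator $B(Q_n)$ with no larger variance. Unbiasedness for all $n\ge m$ makes the integrable function $(B(x)-(m-1)/x)\,x^{m-1}$ orthogonal on $(0,1)$ to every power of $1-x$. It therefore vanishes almost everywhere.

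(b) Theorems 3 and 4 give, for every $\lambda>0$,

$$\mathbb EA_\lambda^{-1}=\frac{2(1+\delta)\ln2}{m-\gamma_1},\qquad \mathrm{RV}(A_\lambda^{-1})=\frac{\gamma_2}{m-2\gamma_2},\tag{13}$$

with $|\delta|\le10^{-5}$ and $\gamma_1,\gamma_2\in[0.998,1.081]$. These are the bounds (11) when $m\le10$.

For $m\ge11$ we use the fact that $U$ is small. Put $w=\mathbb EU^3/\mathbb EU^2$. Since $g(u)\le1.39+1.081u$, the case $k=3$ of (4) gives $w\le4.17/(m-3.243)<7/m$. By (7), the chord of $g$ between $u$ and $u'$ has slope at least $1.077-0.057(u+u')$. Thus (5) gives

$$\gamma_1\ge1.077-0.057\,\frac{\mathbb EU^2}{\mathbb EU},\qquad \gamma_2\ge1.077-0.057\,\frac{\mathrm{Cov}(U,U^2)}{\mathrm{Var}(U)}.$$

The first fraction is at most $w$ by Cauchy–Schwarz. The second is at most $2w$, because $\mathrm{Var}(U)=\frac12\mathbb EU^2+\mathrm{Var}(A_\lambda^{-1})\ge\frac12\mathbb EU^2$. So the parameters in (13) satisfy (11) for all $m\ge3$.

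Theorem 2 with $k=1,2$ now gives the batch formula in (10). Theorems 1 and 2 give

$$\mathrm{RV}(\hat N_n)=\frac1{n^2}\sum_{t=1}^{n-1}t\,\mathbb EA_{t/m}^{-1}+o(1).\tag{14}$$

Up to $o(1)$, this is half a weighted average of the means in (13). The values that (11) allows for those means form an interval, so the average has the same form. This is the streaming formula.

Finally, the ratio in (12) is

$$\frac1{(1+\delta)\ln2}\cdot\frac{\gamma_2(m-\gamma_1)}{m-2\gamma_2}+o(1).$$

The upper bound follows from (11) and $1.081/\ln2<1.5596$. The lower bound follows from $1.077/\ln2>1.553$ and

$$\frac{\gamma_2(m-\gamma_1)}{m-2\gamma_2}\ge\gamma_2+\frac{\gamma_2(2\gamma_2-\gamma_1)}m\ge1.077-\frac{0.8}m+\frac{0.9}m.\qquad\square$$

### 5.1 The bias correction constant

Equation 24 of [11] expresses the streaming variance through $\alpha_m$. That form follows both for the approximate constant used there and for the exact constant of [6].

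THEOREM 6. *Fix $m\ge128$ and let $\alpha_m=0.7213/(1+1.079/m)$, or fix $m\ge3$ and let $\alpha_m=\left(m\int_0^\infty f(u)^m\,du\right)^{-1}$. Then for HyperLogLog, as $n\to\infty$,*

$$\frac{\mathrm{Var}(\hat N_n)}{n^2}=\frac{1\pm2\cdot10^{-4}}{2\alpha_m m}+o(1),\qquad \frac{\mathbb E\hat N_n^{hll}}n=1\pm2\cdot10^{-4}+o(1).$$

PROOF. By (14) and theorem 2, it suffices to show that $\alpha_m m\,\mathbb EA_\lambda^{-1}=1\pm2\cdot10^{-4}$.

For the first constant, (13) shows that this quantity is

$$\frac{1.4426\,(1+\delta)\ln2}{(1+1.079/m)(1-\gamma_1/m)}.$$

The numerator is $1\pm8\cdot10^{-5}$. By (11), the denominator is $1\pm10^{-4}$ for $m\ge128$.

For the second constant, recall that $\mathbb EA_\lambda^{-1}=\int_0^\infty\varphi^m$. By (9), $\varphi=(1\pm\epsilon_0)f$. Integrating the case $k=1$ from 0 gives $1-\varphi=(1\pm\epsilon_1)(1-f)$. So the log-odds of $\varphi$ and $f$ differ by at most $1.11\cdot10^{-4}$.

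The inequality $\ln(1+x)\le x$ gives $f\ln2\le1/(1+u)$ and $(1-f)\ln2\le u/(2+u)$. Hence

$$\frac{d}{d\ln u}\ln\frac{1-f}f=\frac{-uf'}{f(1-f)}\ge\ln2.$$

It follows that $f(e^\eta u)\le\varphi(u)\le f(e^{-\eta}u)$ with $\eta=1.7\cdot10^{-4}$. Thus $\int\varphi^m$ is within a factor $e^\eta$ of $\int f^m$. □

## 6. DISCUSSION AND FUTURE WORK

The proof removes two stages from the route through [6]. Theorem 2 replaces Poissonization and analytic depoissonization. It is short because it compares the bin minima before they are rounded, when their density is explicit and does not oscillate.

Theorem 3 replaces the separate asymptotic analysis of two moment integrals. The batch relative variance has order $1/m$, so computing it as a difference of moments requires precise estimates of both. The covariance identity performs that subtraction exactly. For the same reason, neither the smoothing nor the limit in $m$ used in [9, 10] is needed.

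Several ingredients come from earlier work. Computing negative moments from a Laplace transform is classical [4], and both that device and the function $f$ appear in [6]. The Fourier series behind (8) is the counterpart of the Mellin calculation there, and Ertl [5] uses Fourier analysis for the case $k=0$. Gerin [7] compares the bin minima with exponentials and uses the factor 2 bound on rounding. The case $k=1$ of (4) is a known relation between mean lifetime and hazard rate [3]. We have not seen elsewhere the variance formula in (3), or its combination with the slope formula (6).

Like the theorem of [6] on which Ting relies, our HyperLogLog results fix $m$ and let $n\to\infty$. We give no rate of convergence and no lower-order terms in $n$. As in [11], the comparison is with the HyperLogLog estimator, not with every function of its final sketch. Ting's Bayesian estimators and his Discrete Max-count sketch are separate contributions and are not treated here.

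The frameworks of [9, 10] cover more sketches than this paper does. Theorem 3 makes no use of the particular rounding rule, so it may also give fixed-$m$ results for other sketches whose area is a sum over bins.

## 7. CONCLUSION

The variances of the streaming and batch estimators are determined by two reciprocal moments of the remaining area. For Min-count these are Beta moments. For HyperLogLog with ideal hashing, fixed $m\ge3$ and large $n$, they are controlled by the slope of a reciprocal hazard rate. That slope is close to $3\ln2-1$ at the origin, which accounts for the factor $(3\ln2-1)/\ln2\approx1.56$ gained by streaming on large sketches.
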